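# The Price of the Exclusion Principle: Impartial Bandit Algorithms for Strategic Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a linear contextual bandit whose arms are agents that want to be selected and can falsify their own reward feedback without limit. An algorithm is *impartial* if no agent's feedback has any effect on when that agent is selected. This carries the exclusion principle of leave-one-out mechanisms from the testing of agents to their selection, and we determine its price. For fixed features in $\mathbb R^d$, the optimal regret of an exactly incentive-compatible algorithm against the $k$-th best agent is, up to logarithmic factors, of order $T$ for $k\le d$, $T^{2/3}$ for $d<k\le 2d$, and $\sqrt T$ for $k>2d$. The upper bounds are attained by impartial algorithms. If a deviation may gain as little as $T^{-100}$ expected selections, the middle regime disappears and $\sqrt T$ is attainable from $k=d+1$. For arbitrary context sequences, an impartial algorithm has regret $\tilde O(\sqrt{dT})$ against rank $\tilde O(d)$. No algorithm uses payments or assumes peer coverage or a reward gap.

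## 1 Introduction

A contextual bandit learner repeatedly chooses among options described by feature vectors and learns from the rewards of its choices. On a marketplace the options are sellers, who can tamper with both inputs: they write the product descriptions, and they can buy the reviews. Verma et al. (2025) address the first problem with COBRA. Its test, LOOM, borrows the exclusion principle of the Vickrey–Clarke–Groves (VCG) mechanism and checks each agent against an estimate built from the other agents' observations. The resulting incentive guarantee is approximate. It depends on a constant $C$ that measures how well those observations cover the agent's features.

In COBRA, an agent's own rewards still affect how often it is selected. This is so even under its leave-one-out fallback rule, because those rewards enter the estimates of all its rivals. Applying exclusion to the selection itself would remove the motive for the second problem, since any number of fake reviews would be worthless. We therefore ask: ***What does a learner lose if no agent's own feedback may influence its selection?***

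The answer resembles a second-price auction. The learner gives up a number of *ranks*, and that number is set by the dimension. Three difficulties arise.

**① Agents for whom nobody can vouch.** Up to $d$ good agents may each be alone in a feature direction. We compete with *teams*, which are sets of agents with enough linear dependence to assess one another.

**② Influence through exploration.** An agent's feedback decides which peers are sampled, so it can leak into its own leave-one-out estimate. We run one *auditor* per agent and show that, even on arbitrary feedback, no agent can deprive an auditor of the data it requests.

**③ Filling vacated rounds.** The rounds taken from a poor agent must go to a good agent who played no part in that decision. Our auditors consult so few agents that one member of the best team is never consulted.

Our contributions are as follows.

- **Optimal rates at every rank.** For fixed features and $T^{-c}\le\epsilon\le T/(6d)$, with $c>0$ any constant, the optimal regret against the $k$-th best agent has the following order in $T$ (Corollary 1).

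| Benchmark rank | $\epsilon$-incentive compatible | Exactly incentive compatible |
|---|---|---|
| $k\le d$ | $T$ | $T$ |
| $d<k\le 2d$ | $\sqrt T$ | $T^{2/3}$ |
| $k>2d$ | $\sqrt T$ | $\sqrt T$ |

- **An impartial algorithm that explores adaptively.** AUDIT attains $\sqrt T$ regret at the threshold $2d+1$, although its agents steer one another's exploration (Theorem 1).
- **Arbitrary contexts.** RELAY is impartial and has regret $\tilde O(\sqrt{dT})$ against rank $\tilde O(d)$, uniformly over context sequences (Theorem 2).

### 1.1 Related Work

**Strategic multi-armed bandits.** The closest model is that of Feng et al. (2020), where pull-maximizing arms modify their rewards within a total budget $B$. They show that standard algorithms have regret $O(\max\{B,N\log T\})$ with $N$ arms, and that under UCB spending the budget at once is a dominant strategy. Corruption-robust algorithms also need a sublinear budget (Lykouris et al., 2018). We allow an unlimited budget and remove the incentive to use it, at the cost of a weaker benchmark. Braverman et al. (2019) use a second-best benchmark for arms that withhold rewards. In pay-per-click auctions, truthful bidding forces $T^{2/3}$ regret for deterministic mechanisms (Babaioff et al., 2009; Devanur and Kakade, 2009), and randomization restores $\sqrt T$ (Babaioff et al., 2010). Our $T^{2/3}$ bound holds for randomized algorithms.

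**Strategic contextual bandits.** Kleine Buening et al. (2024), Verma et al. (2025) and Li and Zhong (2026) study misreported features with trustworthy rewards. We study the complementary case, so our bounds do not replace theirs. Kleine Buening et al. conjecture that exact incentive compatibility conflicts with regret minimization in their model. We quantify that conflict in ours.

**Impartial mechanisms.** Impartiality comes from peer evaluation (de Clippel et al., 2008; Alon et al., 2011; Holzman and Moulin, 2013). We borrow from this literature the idea of giving the residual to an agent whose report is ignored. Chen et al. (2018) study impartial linear regression on a given data set. In our problem the allocation determines which data exist, which creates difficulty ②. We know of no earlier regret analysis under this constraint.

## 2 Contextual Bandits with Manipulable Feedback

**Contextual bandits.** The agents are $\mathcal N=\{1,\dots,N\}$. In round $t\le T$ the learner sees features $x_{t,a}\in\mathbb R^d$ with $\|x_{t,a}\|_2\le1$. The whole feature sequence is chosen in advance. The features are *fixed* if $x_{t,a}=x_a$ for all $t$.

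Agent $a$ has mean $\mu_{t,a}=\theta_\star^\top x_{t,a}\in[-1,1]$, where $\theta_\star$ is unknown and $\|\theta_\star\|_2\le\sqrt d$. Its reward is $\mu_{t,a}$ plus centered 1-sub-Gaussian noise, independent across $t$ and $a$. The learner selects an agent $a_t$ or abstains, which earns $0$.

**Strategic manipulations.** The selected agent may replace its reward by any number before the learner sees it. It is *truthful* if it never does so. Its utility is $\mathbb E[S_T(a)]$, where $S_T(a)$ counts its selections. Features are verified, because an agent controlling both channels could imitate any other type.

**Definition 1 (Incentive compatibility).** An algorithm is *$\epsilon$-IC* if, in every instance, no agent can raise its utility by more than $\epsilon$ while the others are truthful. It is *exactly IC* if $\epsilon=0$.

An algorithm can be run on a table $y\in\mathbb R^{T\times N}$ by showing it the entry $y_{t,a_t}$ in round $t$.

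**Definition 2 (Impartiality).** An algorithm is *impartial* if, for every random seed, table and agent $a$, changing column $a$ leaves the set of rounds in which $a$ is selected unchanged.

An impartial algorithm is exactly IC. Indeed, any run in which $a$ deviates, however adaptively, is the run on the table obtained by writing its submissions into column $a$.

**Performance measure.** Let $\mu_{t,(k)}$ be the $k$-th largest mean in round $t$, for $k\le N$. With all agents truthful, the *rank-$k$ regret* is
$$\mathfrak R_T^{(k)}=\sum_{t=1}^T\big(\mu_{t,(k)}-\mu_{t,a_t}\big).$$
Ordinary regret is the case $k=1$. Our upper bounds also hold if each summand is replaced by its positive part.

## 3 Teams of Peers

In this section the features are fixed, $r\in\{1,2\}$, and $N\ge rd+1$. The rank and span of a set of agents are those of their features.

**① Sets that can assess themselves.** A *team* is an inclusion-minimal set $K$ with $|K|>r\cdot\operatorname{rank}(K)$. Teams are the circuits of the $r$-fold union of the feature matroid (Edmonds, 1965). For $\theta\in\mathbb R^d$, define
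$$v_K(\theta)=\min_{b\in K}\theta^\top x_b,\qquad v(\theta)=\max_{K}v_K(\theta),\qquad g_K(\theta)=v(\theta)-v_K(\theta).$$
Let $U(\theta,h)$ be the union of the teams with gap $g_K(\theta)\le h$.

**② Whom to consult.** The greedy basis of a set $S$ is
$$B(S)=\{b\in S:\ x_b\notin\operatorname{span}(x_c: c\in S,\ c<b)\}.$$
For $r=1$ let $D(S)=B(S)$. For $r=2$ let
$$D(S)=B(S)\cup\bigcup_{c\in\mathcal N}B(S\setminus\{c\}).$$
The latter adds a replacement for each basis element, as in VCG auctions on matroids (Talwar, 2003).

**Lemma 1.**

1. Every set of $rd+1$ agents contains a team. Removing at most $r$ agents from a union of teams does not change its span.
2. $|D(S)|\le r\cdot\operatorname{rank}(S)$.
3. If $b\in S'\subseteq S$ and $b\in D(S)$, then $b\in D(S')$. The same holds for $B$.

In particular, $v(\theta_\star)\ge\mu_{(rd+1)}$, and every team $K$ has a member outside $D(K)$.

Let $\kappa\ge1$ be an upper bound on the $\ell_1$-norm of the coefficients whenever one feature is written as a combination of linearly independent features. Every finite feature set has a finite $\kappa$.

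## 4 Impartial Bandit Algorithms: AUDIT and RELAY

**Fixed features.** Given $\delta\in(0,1/2]$, set
$$\Lambda=\log\frac{2NT}{\delta},\qquad \Delta_\ell=2^{1-\ell},\qquad \eta_\ell=\frac{\Delta_\ell}{4\kappa},\qquad n_\ell=\Big\lceil \frac{2\Lambda}{\eta_\ell^2}\Big\rceil .$$
Phase $\ell=1,2,\dots$ consists of $N$ blocks of $n_\ell$ rounds. Block $a$ is controlled by auditor $a$, which never looks at the feedback of agent $a$. Each auditor starts with $\Theta^a_0=\{\theta:|\theta^\top x_b|\le1\text{ for all }b\}$.

> **AUDIT($r$): auditor $a$ in phase $\ell$.**
>
> 1. If $\Theta^a_{\ell-1}=\emptyset$, select $a$ throughout block $a$, set $\Theta^a_\ell=\emptyset$, and skip the remaining steps.
> 2. Let $\theta^a_\ell$ be the minimum-norm point of $\Theta^a_{\ell-1}$, and set
> $$I^a_\ell=U(\theta^a_\ell,3\Delta_{\ell-1}),\quad J^a_\ell=U(\theta^a_\ell,7\Delta_{\ell-1}),\quad P^a_\ell=U(\theta^a_\ell,31\Delta_{\ell-1}).$$
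> 3. If $a\notin P^a_\ell$ and $I^a_\ell$ contains an agent that this auditor has never queried, give block $a$ to the first such agent. Otherwise give it to $a$.
> 4. At the end of the phase, query the agents in
> $$Q^a_\ell=\big\{b\in J^a_\ell\setminus\{a\}:\ b\in D\big((I^a_\ell\cup\{b\})\setminus\{a\}\big)\big\}.$$
> A query to $b$ is *answered* if $b$ received block $b$ in this phase. The answer $z_{\ell,b}$ is its average feedback in that block.
> 5. If some query is unanswered, halt and abstain in all later blocks of this auditor. Otherwise set
> $$\Theta^a_\ell=\{\theta\in\Theta^a_{\ell-1}:\ |\theta^\top x_b-z_{\ell,b}|\le\eta_\ell\text{ for all }b\in Q^a_\ell\}.$$

Step 1 treats a contradiction differently from LOOM. An auditor that finds the *other* agents inconsistent keeps sampling its own agent, because other auditors may need the data.

**Theorem 1 (Fixed features).** AUDIT(2) is impartial and never abstains. AUDIT(1) is $\delta T$-IC. For $r\in\{1,2\}$, with probability at least $1-\delta$,
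$$\mathfrak R^{(rd+1)}_T\le\sum_{t=1}^T\big(v(\theta_\star)-\mu_{a_t}\big)_+=O\big(\kappa\sqrt{NT\Lambda}\big).$$

**Proof outline.** For $r=2$, any two auditors query a common set that spans all the teams either one favors. So, on any table, either one of them finds a contradiction or they agree on all gaps up to a constant factor and the current resolution. In both cases every query is answered. Each auditor is then a decision tree that selects only agents it has not queried, which gives impartiality. Lemma 1 ensures that the best team always contains such an agent. All proofs are in Appendix A.

If every feature vector is shared by at least $r+1$ agents, then $v(\theta_\star)$ is the largest mean and Theorem 1 bounds ordinary regret. Between the two thresholds, a simple algorithm turns out to be optimal.

**Proposition 1.** For fixed features and $N\ge d+1$, there is an impartial algorithm with
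$$\mathbb E\,\mathfrak R_T^{(d+1)}=O\big(d+d^{2/3}T^{2/3}\log^{1/3}(2N)\big).$$

**Arbitrary contexts.** RELAY adapts the layers of SupLinUCB (Auer, 2002; Chu et al., 2011) by letting a different random group of agents feed each layer. Its accuracy levels follow the grid used in batched bandits (Cesa-Bianchi et al., 2013). For $T\ge\max\{d,4\}$, set
$$L=\lceil\log_2\log_2T\rceil,\qquad p=\frac1{8L},\qquad\omega=\sqrt{d/T},\qquad w_\ell=\omega^{1-2^{-\ell}}.$$
Let $m$ be the least positive integer with $(32Lm+1)^{d+1}e^{-pm}\le 1/(LT^2)$, and set
$$k=32Lm,\quad k_\ell=k-16m(\ell-1),\quad\gamma=\sqrt{2\log(40k)},\quad\beta=1+\sqrt{2\log(2NLT^2)}.$$

> **RELAY.** For $\ell=1,\dots,L$, each unassigned agent joins group $G_\ell$ independently with probability $p$. Layer $\ell$ keeps a ridge estimate $\hat\theta_\ell$ from its own observations, with Gram matrix $V_\ell=I_d/d+\sum xx^\top$. In round $t$, set $A_1=\mathcal N$ and for $\ell=1,\dots,L$:
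>
> 1. If some $a\in A_\ell\cap G_\ell$ has $\|x_{t,a}\|_{V_\ell^{-1}}>w_\ell$, select the first such agent, add the observation to layer $\ell$, and end the round.
> 2. Let $A'_\ell=\{a\in A_\ell\setminus G_\ell:\|x_{t,a}\|_{V_\ell^{-1}}\le\gamma w_\ell\}$. If $|A'_\ell|<k_{\ell+1}$, abstain and end the round.
> 3. Let $A_{\ell+1}$ consist of the agents in $A'_\ell$ whose estimate $\hat\theta_\ell^\top x_{t,a}$ is at least the $k_{\ell+1}$-th largest estimate in $A_\ell'$ minus $2\beta\gamma w_\ell$.
>
> If the round has not ended, select the first agent of $A_{L+1}$ and discard its feedback.

**Theorem 2 (Arbitrary contexts).** RELAY is impartial, and $k=O\big(L^2(d\log d+\log T)\big)$. For every feature sequence with $N\ge k$,
$$\mathbb E\,\mathfrak R_T^{(k)}=O\big(L\beta\gamma\sqrt{dT}\log T\big)=\tilde O(\sqrt{dT}).$$

**Proof outline.** Influence flows only from lower to higher layers. Peer coverage is proved instead of assumed: an ellipsoid containing a random sample of the good agents contains, after mild inflation, all but $\tilde O(d)$ of them.

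## 5 Lower Bounds

**Theorem 3.** For all $d$ and $k$, each of the following holds for some fixed feature set that does not depend on $T$, with rewards in $\{-1,1\}$.

1. If $k\le d$ and $\epsilon\le T/(6d)$, every $\epsilon$-IC algorithm has $\sup_{\theta_\star}\mathbb E\,\mathfrak R_T^{(k)}\ge T/(10d)$.
2. If $k\le2d$, every exactly IC algorithm has $\sup_{\theta_\star}\mathbb E\,\mathfrak R_T^{(k)}\ge T^{2/3}/(60d^{4/3})$.
3. Every algorithm has $\sup_{\theta_\star}\mathbb E\,\mathfrak R_T^{(k)}\ge\sqrt T/8$.

**Proof outline.** In part 2, every informative agent has an identical twin. Suppose one twin submits very poor feedback and the other submits feedback with mean near zero. If the first is truthful, the second must be dropped quickly, which leaves little data about it. If the second is truthful, the first must receive exactly its usual share, which therefore has to be computed from that little data.

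This barrier is not a failure of coverage. Sampling the twins equally gives $C\le\sqrt2$ in the sense of Verma et al. (2025).

**Corollary 1.** Up to logarithmic factors, each rate in the table of Section 1 is attainable for every fixed finite feature set, and cannot be improved for some such set.

*Proof.* Regret is at most $2T$ and is nonincreasing in $k$. Apply Theorem 3, Proposition 1 and Theorem 1, the last with $\delta=\min\{\epsilon,1\}/(2T)$ for $r=1$ and $\delta=1/(2T)$ for $r=2$. ∎

## 6 Conclusion

Making an agent's own feedback useless to it costs $d$ ranks. Doing so exactly, while keeping $\sqrt T$ regret, costs $2d$ ranks.

The incentive guarantees concern unilateral deviations, and regret is measured at the truthful profile. Under an impartial algorithm agents are indifferent, so any cost of falsification makes truthfulness strictly preferable. Lemma 6 shows that exact incentive compatibility cannot avoid this indifference. The constant in Theorem 1 depends on $N$ and $\kappa$, while Theorem 2 is uniform but loses logarithmic factors in the rank. Whether $2d+1$ remains the threshold for arbitrary contexts is open.

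## A Deferred Proofs

### A.1 Proof of Lemma 1

A set of $rd+1$ agents satisfies $|K|>r\cdot\operatorname{rank}(K)$, so it contains a minimal such set. Suppose that removing a set $F$ of at most $r$ agents lowers the rank of a team $K$. Then
$$|K\setminus F|>r(\operatorname{rank}(K)-1)\ge r\cdot\operatorname{rank}(K\setminus F),$$
which contradicts minimality. So each team keeps its span, and hence so does a union of teams. This proves part 1.

If $x_b$ is outside the span of its predecessors in $S$, it is outside the span of its predecessors in any subset. This proves part 3 for $B$. Applying it also to $S'\setminus\{c\}\subseteq S\setminus\{c\}$ proves it for $D$.

Part 2 is clear for $r=1$. For $r=2$, the independent set $B(S\setminus\{c\})$ contains $B(S)\setminus\{c\}$ by part 3. It therefore has no element outside $B(S)$ if $c\notin B(S)$, and at most one if $c\in B(S)$. ∎

### A.2 Proof of Theorem 1

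Fix a table $y$. Let $z_{\ell,b}$ be the average of column $b$ over block $b$ of phase $\ell$, whether or not $b$ receives that block. In the *ideal run*, every query is answered with this value and no auditor halts. In the real run, each auditor behaves as in the ideal run until it halts. All sets below refer to the ideal run.

**Lemma 2 (Auditors agree).** Let $|\{a,b\}|\le r$, where $a=b$ is allowed. For every table, every $\ell\ge0$, all $\theta\in\Theta^a_\ell$ and $\theta'\in\Theta^b_\ell$, and every team $K$,
$$g_K(\theta)\le2g_K(\theta')+\Delta_\ell .$$

*Proof.* We use induction on $\ell$, for all admissible pairs at once. For $\ell=0$, all gaps are at most $2=\Delta_0$.

Let $\ell\ge1$ and fix $j\in\{1,\dots,\ell\}$. The parameter sets are nested, so $\theta,\theta^a_j\in\Theta^a_{j-1}$ and $\theta',\theta^b_j\in\Theta^b_{j-1}$. Put $W=I^a_j\cup I^b_j$. Since $2\cdot3+1=7$, the hypothesis at $j-1$ gives $W\subseteq J^a_j\cap J^b_j$.

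Let $Z=B(W\setminus\{a,b\})$, which spans $W$ by Lemma 1(1). For $c\in Z$, Lemma 1(3) and the definition of $D$ give
$$c\in B\big((I^a_j\cup\{c\})\setminus\{a,b\}\big)\subseteq D\big((I^a_j\cup\{c\})\setminus\{a\}\big).$$
Here we used that $r=2$ if $a\neq b$. Thus $Z\subseteq Q^a_j$, and symmetrically $Z\subseteq Q^b_j$. Both $\theta$ and $\theta'$ fit the answers on $Z$ to within $\eta_j$. By the definition of $\kappa$,
$$|(\theta-\theta')^\top x_c|\le2\kappa\eta_j=\Delta_j/2\qquad\text{for all }c\in W.\tag{1}$$

Now fix a team $K$ and let $\underline g=\min\{g_K(\theta),g_K(\theta')\}$. Take the largest $j\le\ell$ with $\underline g\le\Delta_{j-1}$, noting that $j=1$ qualifies. Then $\Delta_j\le\max\{\underline g,\Delta_\ell\}$. The hypothesis at $j-1$ for the pair $(a,a)$ or $(b,b)$ shows that $K\subseteq I^a_j$ or $K\subseteq I^b_j$. So (1) yields
$$|v_K(\theta)-v_K(\theta')|\le\tfrac12\max\{\underline g,\Delta_\ell\}.$$
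Applied to a best team of $\theta$ and to one of $\theta'$, this gives $|v(\theta)-v(\theta')|\le\Delta_\ell/2$. Therefore
$$g_K(\theta)\le g_K(\theta')+\tfrac12\Delta_\ell+\tfrac12\big(g_K(\theta')+\Delta_\ell\big)\le 2g_K(\theta')+\Delta_\ell.\qquad∎$$

**Lemma 3.** The ideal run is impartial.

*Proof.* Suppose auditor $a$ selects agent $s$ in phase $\ell$. Then it has not queried $s$ in any earlier phase: either $s=a$, or $s$ was chosen in Step 3 as an unqueried agent. Changing column $s$ changes only the values $z_{j,s}$. By induction over phases, the auditor makes the same earlier queries and receives the same answers. So it selects $s$ again. Exchanging the two tables gives the converse. ∎

On the truthful table, let $\mathcal E$ be the event that $|z_{\ell,b}-\mu_b|\le\eta_\ell$ for all agents and all completed phases. Each inequality fails with probability at most $2e^{-n_\ell\eta_\ell^2/2}\le\delta/(NT)$, so $\Pr(\mathcal E)\ge1-\delta$. On $\mathcal E$, every $\Theta^a_\ell$ contains $\theta_\star$.

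**Lemma 4.** If $r=2$, the real and ideal runs coincide on every table. If $r=1$, they coincide on $\mathcal E$.

*Proof.* It suffices to show that, in the ideal run, each $b\in Q^a_\ell$ receives block $b$ of phase $\ell$. If $\Theta^b_{\ell-1}=\emptyset$, this holds by Step 1. Otherwise, $b\in J^a_\ell$ lies in a team $K$ with $g_K(\theta^a_\ell)\le7\Delta_{\ell-1}$.

For $r=2$, Lemma 2 gives $g_K(\theta^b_\ell)\le15\Delta_{\ell-1}$. For $r=1$ on $\mathcal E$, it gives first $g_K(\theta_\star)\le15\Delta_{\ell-1}$ and then $g_K(\theta^b_\ell)\le31\Delta_{\ell-1}$. In both cases $b\in P^b_\ell$, so $b$ receives its block. ∎

**Incentives.** By Lemmas 3 and 4, AUDIT(2) is impartial and never abstains.

For $r=1$, let $Y$ be the number of selections of agent $s$ in the ideal run on the truthful table. A deviation changes only column $s$, which leaves the ideal count unchanged by Lemma 3. Halting only removes selections, so every deviation earns at most $Y$. By Lemma 4, truthfulness earns $Y$ on $\mathcal E$. The expected gain is therefore at most $\delta T$.

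**Regret.** Work on $\mathcal E$, where Step 1 never applies, and let $K^\star$ be a best team for $\theta_\star$. By Lemma 2, $K^\star\subseteq I^a_j$ for all $a$ and $j$.

Suppose $a\notin P^a_\ell$, so that $a\notin K^\star$. If auditor $a$ queries some $b\in K^\star$ in phase $j$, then $b\in D(I^a_j\setminus\{a\})$. Hence $b\in D(K^\star)$ by Lemma 1(3). Since $|D(K^\star)|<|K^\star|$, some member of $K^\star$ is never queried by this auditor. Step 3 therefore selects an agent of $I^a_\ell$.

In every case, then, the selected agent lies in $P^a_\ell$. By Lemma 2, it belongs to a team with $g_K(\theta_\star)\le63\Delta_{\ell-1}$. Its mean is thus at least $v(\theta_\star)-126\Delta_\ell$.

Phase $\ell$ has at most $33N\kappa^2\Lambda/\Delta_\ell^2$ rounds. Splitting the phases according to whether $\Delta_\ell\le h$ bounds the total loss by
$$126\big(hT+66N\kappa^2\Lambda/h\big).$$
Take $h=\kappa\sqrt{N\Lambda/T}$. ∎

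### A.3 Proof of Proposition 1

Choose agents whose features form a maximum-volume basis of the span of all features. By Cramer's rule, every feature has coefficients in $[-1,1]$ in this basis (Awerbuch and Kleinberg, 2004). Select each basis agent $n$ times, and estimate all means by the corresponding combinations of sample averages. In all remaining rounds, select the agent *outside* the basis with the largest estimate.

The rounds of the basis agents are fixed, and no other feedback is used. So the algorithm is impartial.

One of the best $d+1$ agents is outside the basis. Each estimation error is $\sqrt{d/n}$-sub-Gaussian, so the largest absolute error has expectation at most $\sqrt{2d\log(2N)/n}$. The expected regret is therefore at most
$$2dn+2T\sqrt{2d\log(2N)/n}.$$
Take $n=\lceil(T^2\log(2N)/d)^{1/3}\rceil$. ∎

### A.4 Proof of Theorem 2

The next lemma combines the ε-net argument of Haussler and Welzl (1987) with a Gaussian projection.

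**Lemma 5 (Random peers cover).** Let $H$ be a family of at most $k$ vectors in $\mathbb R^d$, and let $G$ contain each independently with probability $p$. With probability at least $1-(k+1)^{d+1}e^{-pm}$, the following holds for all $V\succ0$ and $w>0$ at once. If $\|x\|_{V^{-1}}\le w$ for all $x\in G$, then at most $8m$ members of $H$ have $\|x\|_{V^{-1}}>\gamma w$.

*Proof.* Halfspaces have VC dimension $d+1$, so by Sauer's lemma they cut out at most $(k+1)^{d+1}$ subsets of $H$. A subset of size at least $m$ misses $G$ with probability at most $e^{-pm}$. So, with the stated probability, every open halfspace that misses $G$ contains fewer than $m$ members of $H$.

Fix such a $G$, and let $V,w$ satisfy the premise. Let $H'$ consist of the members with $\|x\|_{V^{-1}}>\gamma w$. Draw a centered Gaussian vector $u$ with covariance $V^{-1}$, and consider the halfspace $\{x:u^\top x>\gamma w\}$.

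It meets $G$ with probability at most $ke^{-\gamma^2/2}=1/40$. It contains any given member of $H'$ with probability at least $0.15$, since a standard Gaussian exceeds $1$ with greater probability. Taking the expected number of members of $H'$ in the halfspace, on the event that it misses $G$, gives
$$m\ge(0.15-0.025)|H'|=|H'|/8.\qquad∎$$

**Impartiality.** Step 1 uses no feedback from its own layer. By induction on $\ell$, the following therefore hold.

- The rounds that reach layer $\ell$, and their sets $A_\ell$, are determined by $G_1,\dots,G_{\ell-1}$ and the columns of those groups.
- The selections and Gram matrices of layer $\ell$ depend in addition only on the membership of $G_\ell$.

A member of $G_\ell$ can be selected only in Step 1 of layer $\ell$, so its column does not affect its selections. The feedback of unassigned agents is never used.

**Confidence bounds.** Condition on the groups and on the columns of $G_1,\dots,G_{\ell-1}$. The design of layer $\ell$ is then fixed and its noise is independent. At a point $x$, the noise part of the ridge error is $\|x\|_{V_\ell^{-1}}$-sub-Gaussian. The bias is at most $d^{-1/2}\|\theta_\star\|_2\|x\|_{V_\ell^{-1}}\le\|x\|_{V_\ell^{-1}}$. Hence, with probability at least $1-1/T$,
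$$|(\hat\theta_\ell-\theta_\star)^\top x_{t,a}|\le\beta\|x_{t,a}\|_{V_\ell^{-1}}\qquad\text{for all }t,a,\ell.$$

**Coverage.** If round $t$ reaches layer $\ell$, then $|A_\ell|\ge k_\ell$. Let $H_{t,\ell}$ be the $k_\ell$ agents of $A_\ell$ with the largest means, with ties broken by index. Given the table and the earlier groups, this set is fixed and $G_\ell\cap H_{t,\ell}$ is an independent sample of it at rate $p$.

The conclusion of Lemma 5 fails for $H_{t,\ell}$ with probability at most $1/(LT^2)$. Since $pk=4m$, Chernoff's bound gives $|G_\ell\cap H_{t,\ell}|\le8m$ except with probability $e^{-4m/3}\le1/(LT^2)$. So all the events above hold together with probability at least $1-3/T$. Assume that they do.

**Regret.** Call an agent *good* in round $t$ if its mean is at least $\mu_{t,(k)}$. We claim that, whenever $A_\ell$ is defined, it contains at least $k_\ell$ good agents, and all its members have mean at least $\mu_{t,(k)}-4\beta\gamma w_{\ell-1}$. This is clear for $\ell=1$, since $w_0=1$.

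Suppose the claim holds for $\ell$ and the round passes Step 1. All agents of $H_{t,\ell}$ are good. At most $8m$ of them lie in $G_\ell$, and these have width at most $w_\ell$. By Lemma 5, at most $8m$ others have width above $\gamma w_\ell$. So $A'_\ell$ contains at least $k_{\ell+1}$ good agents, and the learner does not abstain.

On $A'_\ell$, all estimation errors are at most $\xi=\beta\gamma w_\ell$. The $k_{\ell+1}$-th largest estimate is therefore within $\xi$ of the $k_{\ell+1}$-th largest mean, which is at least $\mu_{t,(k)}$. Step 3 thus keeps the best $k_{\ell+1}$ agents of $A'_\ell$, and keeps no agent with mean below $\mu_{t,(k)}-4\xi$. This proves the claim.

The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) states that the observations of one layer satisfy
$$\sum\min\{1,\|x\|^2_{V_\ell^{-1}}\}\le2d\log(1+T),$$
where each width is taken before that observation is added. So layer $\ell$ selects in at most $2d\log(1+T)/w_\ell^2$ rounds. Since $w_{\ell-1}/w_\ell^2=1/\omega$ and $w_L\le2\omega$,
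$$\mathbb E\,\mathfrak R_T^{(k)}\le\frac{8L\beta\gamma d\log(1+T)}{\omega}+8\beta\gamma\omega T+6=O\big(L\beta\gamma\sqrt{dT}\log T\big).$$

Finally, the definition of $m$ gives $m=O\big(L(d\log(2dL)+\log T)\big)$. The inequality $d\log L\le d\log d+L$ yields the stated bound on $k$. ∎

### A.5 Proof of Theorem 3

All rewards are independent signs with means in $[-1/2,1/2]$. Write $n_a(\theta)$ for the expected number of selections of $a$ when $\theta_\star=\theta$ and all agents are truthful.

We use two standard facts. First, the KL divergence between signs with means $s,s'\in[-1/2,1/2]$ is at most $(s-s')^2/(1-s'^2)\le\frac43(s-s')^2$. Second, the divergence between two bandit histories is the sum of the agents' divergences, weighted by their expected counts under the first law (Lattimore and Szepesvári, 2020, Lemma 15.1).

**Lemma 6 (Indifference).** Under an exactly IC algorithm, an agent that unilaterally submits independent signs of any mean keeps exactly its truthful utility.

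*Proof.* For $z\in\{-1,1\}^T$, let $u(z)$ be the agent's utility when it submits $z_t$ whenever it is selected in round $t$. The truthful utility is an average of the values $u(z)$ with strictly positive weights. No $u(z)$ exceeds this average, so $u$ is constant. ∎

**Construction for parts 1 and 2.** For part $r\in\{1,2\}$, take $r$ agents with feature $e_i$ for each $i\le d$, and $k$ agents with feature $0$. Fix $0<\Delta\le1/(2d)$. Draw the coordinates of $\theta$ independently, each equal to $\Delta$ with probability $d/(d+1)$ and to $-d\Delta$ otherwise. Each coordinate has mean zero.

The benchmark $\mu_{(k)}$ is always nonnegative. Since $k\le rd$, it equals $\Delta$ when all coordinates are positive, which has probability at least $1/e$.

Let $\theta^{i\to s}$ denote $\theta$ with coordinate $i$ replaced by $s$. Suppose that, for all $\theta$ in the support, every agent $a$ with feature $e_i$ satisfies
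$$n_a(\theta^{i\to\Delta})-n_a(\theta^{i\to-d\Delta})\le\frac{T}{6rd}.\tag{2}$$
Averaging over coordinate $i$ gives $\mathbb E[\theta_i\,n_a(\theta)]\le\Delta T/(6rd)$. Summing over the $rd$ such agents, the average regret is at least
$$\Delta T(1/e-1/6)\ge\Delta T/5.\tag{3}$$

**Part 1.** Take $\Delta=1/(2d)$. Under $\theta^{i\to-d\Delta}$, the agent with feature $e_i$ can submit independent signs of mean $\Delta$. This reproduces the law of the history under $\theta^{i\to\Delta}$. So (2) follows from $\epsilon$-IC, and (3) gives $T/(10d)$.

**Part 2.** Take $\Delta=(d^4T)^{-1/3}/12$. We may assume that the expected regret is at most $\Delta T$ for every parameter, since otherwise we are done. Fix $\theta$ in the support, and let $a,a'$ be the twins with feature $e_i$.

Under $\theta^{i\to-1/2}$, the benchmark is nonnegative and the expected reward is at most $\Delta T-\frac12n_{a'}(\theta^{i\to-1/2})$. Hence
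$$n_{a'}(\theta^{i\to-1/2})\le4\Delta T.$$

For $s\in\{\Delta,-d\Delta\}$, let $\mathbb P_s$ be the law of the history when $a$ submits signs of mean $-1/2$, $a'$ submits signs of mean $s$, and all other agents follow $\theta$. This law has two readings. It is a unilateral deviation of $a'$ under $\theta^{i\to-1/2}$, and it is a unilateral deviation of $a$ under $\theta^{i\to s}$. By Lemma 6,
$$\mathbb E_s[S_T(a')]\le4\Delta T\qquad\text{and}\qquad\mathbb E_s[S_T(a)]=n_a(\theta^{i\to s}).$$

The two laws differ only in the feedback of $a'$. Therefore
$$\mathrm{KL}(\mathbb P_\Delta\,\|\,\mathbb P_{-d\Delta})\le4\Delta T\cdot\tfrac43(d+1)^2\Delta^2\le\frac1{81d^2}.$$
By Pinsker's inequality, their total variation distance is at most $1/(12d)$. Since $0\le S_T(a)\le T$, this proves (2) for $r=2$. Now (3) gives $T^{2/3}/(60d^{4/3})$.

**Part 3.** This is the standard two-point argument. Take $k$ agents with feature $e_1$ and $k$ with feature $-e_1$. Let $\theta=\pm\Delta e_1$ with $\Delta=1/(4\sqrt T)$, so the benchmark is $\Delta$ in both cases.

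The two histories have divergence at most $1/3$, and hence total variation distance at most $1/2$. Let $X\in[-T,T]$ be the sum of the first coordinates of the selected features. The reward averaged over the two parameters is
$$\tfrac\Delta2(\mathbb E_+X-\mathbb E_-X)\le\Delta T/2.$$
The average regret is therefore at least $\Delta T/2=\sqrt T/8$. ∎
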